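\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\epsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\X}{{\bf X}}
\newcommand{\I}{{\bf I}}
\newcommand{\y}{{\bf y}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{Worst-case Bias of Majorization-Minimization for the Fused Lasso on Graphs: Sharp Constants and the Limits of Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how far the limit of the majorization-minimization (MM) algorithm of Yu et al.\ can lie from the fused lasso solution when its perturbation $\eps$ is held fixed. Take the identity design, fusion parameter $\lambda$, and no lasso term. On a connected graph with $p$ vertices and maximum degree $\Delta$, the largest coordinatewise error over all responses is at most $\sqrt{\lambda\eps\Delta\log 2p}$. It is at least $(1-o(1))\sqrt{2\lambda\eps\log p}$ if $p\to\infty$ and $p^2\eps/\lambda\to0$. Neither constant can be improved. For the clustered lasso, the error vector is always majorized by $\sqrt{\lambda\eps}$ times the zeros of the $p$th Hermite polynomial, and this is sharp as $\eps\to0$. We then show how much a redesign can gain. In the worst case over lattices of all sizes in dimension $d\ge2$, the best convex 1-Lipschitz perturbation with weights at most $1/\eps$ reduces the error by a factor that tends to exactly $2\sqrt{d/(d-1)}$ as $\eps/\lambda\to0$. On certain trees of maximum degree three with $\lambda/\eps\le p\le2^{\lambda/\eps}$, no choice of weights in $[0,1/\eps]$ improves the order $\sqrt{\lambda\eps\log p}$. For well-conditioned designs other than the identity, the error can be of order $\sqrt{\lambda\eps p}$.

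\vskip0.5cm
\noindent{\bf keywords:} fused lasso; majorization-minimization algorithm; perturbation; lower bound; Hermite polynomial.
\end{abstract}

\section{Introduction}

Many solvers for $\ell_1$-regularized problems minimize a smoothed objective, and so return a slightly different estimator from the one requested. We study this difference for the fused lasso regression \citep{Tibshirani2005}, whose objective is
\begin{equation}\label{eqn:obj}
f(\beta)=\frac12\|\y-\X\beta\|_2^2+\lambda_1\sum_{j=1}^p|\beta_j|+\lambda\sum_{(j,k)\in E}|\beta_j-\beta_k|.
\end{equation}
Here $\lambda_1\ge0$, $\lambda>0$, and $E$ is the edge set of a simple graph $G$ with $p$ vertices, $m\ge1$ edges and maximum degree $\Delta$. A chain gives the standard fused lasso, a square lattice is used for images, and the complete graph gives the clustered lasso \citep{She2010}. The case $\X=\I$ is the fused lasso signal approximator (FLSA).

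\citet{Yu2013} minimize \eqref{eqn:obj} by an MM algorithm. Following \citet{HunterLi2005}, they replace each absolute value by
\begin{equation}\label{eqn:hl}
\rho_\eps(t)=|t|-\eps\log(1+|t|/\eps).
\end{equation}
Each iteration solves
\begin{equation}\label{eqn:lin}
(\X^T\X+\lambda_1{\bf A}+\lambda{\bf B})\beta=\X^T\y,
\end{equation}
where ${\bf A}$ is diagonal with entries $1/(|\beta_j|+\eps)$ and ${\bf B}$ is the Laplacian of $G$ with edge weights $1/(|\beta_j-\beta_k|+\eps)$, both evaluated at the previous iterate. The role of $\eps$ is thus to cap the weights at $1/\eps$. Their convergence theorem lets $\eps$ tend to zero and has no rate, while their implementation fixes $\eps=10^{-8}$.

With $\eps$ fixed, an error remains that further iterations do not remove. We call it the \emph{bias}. It is a deterministic function of the data. We ask how large the bias of a single coefficient can be, and how much of it could be avoided under the same cap on the weights. For the FLSA with $\lambda_1=0$ we obtain four answers.

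First, the bias has Gaussian tails across the coordinates, so that its maximum is at most $\sqrt{\lambda\eps\Delta\log2p}$. For small $\eps$ and large $p$, any prescribed vertex of any connected graph can have bias close to $\sqrt{2\lambda\eps\log p}$. On lattices we find the worst case up to an additive $O(\sqrt{\lambda\eps})$, uniformly in the lattice size and in $\eps\le\lambda$ (Theorem~\ref{thm:graph}, which also covers $\lambda_1>0$). Second, for the clustered lasso the extremal bias as $\eps\to0$ is the vector of Hermite zeros (Theorem~\ref{thm:hermite}). Third, we find the asymptotic optimum over all convex 1-Lipschitz perturbations on lattices of unrestricted size. For images, the possible gain over \eqref{eqn:hl} is a factor $2\sqrt2$ (Theorem~\ref{thm:best}). Finally, on suitable large trees, even weights chosen with knowledge of the exact solution gain only a constant factor (Theorem~\ref{thm:oracle}).

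Section 2 reviews related error bounds. Section 3 treats the bias of the MM algorithm, and Section 4 treats other perturbations and weights. Section 5 evaluates the bounds in one setting of \citet{Yu2013}, and Section 6 concludes. The propositions and lemmas are proved in Appendix A.

\section{Review of the existing results}

The related work is of two kinds. One bounds the error of an approximate solution. The other studies the particle configurations that turn out to be extremal here.

\subsection{Error bounds}

\paragraph{Smoothing and barrier methods} ~\\
\citet{HunterLi2005} and \citet{Yu2013} show that limit points of the perturbed minimizers, as $\eps\to0$, minimize the original objective. The identity
\[
\rho_\eps(t)=\max_{|u|<1}\{ut+\eps|u|+\eps\log(1-|u|)\}
\]
shows that \eqref{eqn:hl} is a logarithmic barrier for the dual problem. The usual duality gap argument bounds the bias $e$ by
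\begin{equation}\label{eqn:l2}
\|\X e\|_2^2\le\eps(\lambda_1p+\lambda m).
\end{equation}
For a fixed problem without strict complementarity, an error of order $\sqrt\eps$ is a known feature of barrier methods \citep{Monteiro1996,Wright2002}. Our concern is the dependence on the graph. For one coefficient of the FLSA, \eqref{eqn:l2} gives a factor $\sqrt m$, which we reduce to $\sqrt{\Delta\log2p}$. A bound like \eqref{eqn:l2} also holds for the Huber smoothing used by \citet{Nesterov2005} and \citet{Chen2012}.

\paragraph{Coordinatewise bounds} ~\\
The closest published analogue of our upper bound that we know concerns graph orientations. \citet[Theorem 12]{Christiansen2024} show that a fractional orientation that is balanced up to a factor $1+\eta$ on each edge approximates every local density within a factor $1+\delta$, provided $\eta\le\delta^2/(128\log p)$. See also \citet{LiQuanrud2023}. The pattern by which an edgewise slack $\eta$ causes a vertex error $\sqrt{\eta\log p}$ is therefore known. We use a different argument, which yields the sharp constant and can be localized. Its differential inequality for a moment generating function is in the style of \citet{Chatterjee2007}. The elementwise bounds of \citet{ZhangChatterjee2022} and \citet{Zhang2026} concern another quantity, the distance from the exact estimator to the true signal.

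\subsection{Equilibria of repelling particles}

Call a vector $x$ an \emph{equilibrium} of a graph if adjacent coordinates are distinct and
\begin{equation}\label{eqn:equil}
x_j=\sum_{k\sim j}\frac1{x_j-x_k}\qquad\text{for every vertex }j.
\end{equation}
For the complete graph, Stieltjes showed that the zeros of the Hermite polynomial form an equilibrium \citep[Section 6.7]{Szego1975}. For the chain, \eqref{eqn:equil} is the ``many interacting worlds'' recursion of \citet{Hall2014}. \citet{McKeague2016} prove that its monotone solution on $n$ vertices is asymptotically Gaussian, with largest entry at least $\frac12\sqrt{\log n}$, and relate it to Stein's method. We show that equilibria are, after scaling, biases of the MM algorithm. We also bound the largest entry from below on every tree, with the sharp constant.

\section{Bias of the MM algorithm}

\subsection{Biases and flows}

By a \emph{perturbation at level $\eps$} we mean an even, convex, continuously differentiable function whose derivative $\phi$ satisfies
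\[
0\le\phi(t)\le\min\{1,t/\eps\}\qquad(t\ge0).
\]
That is, the function is 1-Lipschitz and its weights $\phi(t)/t$ are at most $1/\eps$. We identify it with $\phi$ and put $\kappa=\sup_{t>0}t(1-\phi(t))$. The \emph{Hunter--Li perturbation} \eqref{eqn:hl} has $\phi(t)=t/(|t|+\eps)$ and $\kappa=\eps$. The \emph{Huber perturbation} has $\phi(t)=t/\max\{|t|,\eps\}$ and $\kappa=\eps/4$.

Throughout, $\X$ has full column rank. Then \eqref{eqn:obj} and its perturbed version have unique minimizers $\hb$ and $\hb_\phi$, and the bias is $e=\hb_\phi-\hb$. For the Hunter--Li perturbation, $\hb_\phi$ is the limit of the MM iterates \citep[Lemma 2]{Yu2013}. (That proof uses $\lambda_1>0$ only for coercivity and strict convexity, which full rank supplies.) For $\X=\I$ we define
\[
W_\phi(G)=\sup_{\y\in\mathbb R^p}\|\hb_\phi-\hb\|_\infty,
\]
and we write $W(G)$ for the Hunter--Li perturbation.

A \emph{flow} assigns numbers $v_{jk}=-v_{kj}$ to ordered pairs of adjacent vertices. Its divergence is $(\dv v)_j=\sum_{k\sim j}v_{jk}$. For every vector $g$,
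\begin{equation}\label{eqn:parts}
\sum_jg_j(\dv v)_j=\sum_{(j,k)\in E}v_{jk}(g_j-g_k),
\end{equation}
where each edge is counted once.

\begin{proposition}\label{prop:flow}
Let $\lambda_1\ge0$ and let $\phi$ be a perturbation at level $\eps$.
\begin{itemize}
\item[(i)] Every bias satisfies $\X^T\X e=\lambda_1u+\lambda\dv v$ for a vector $u$ and a flow $v$ with
\[
u_je_j\le\kappa,\qquad |v_{jk}|\le2,\qquad v_{jk}\le1-\phi(e_j-e_k),\qquad v_{jk}(e_j-e_k)\le\kappa.
\]
\item[(ii)] If a vector $e$ satisfies $\X^T\X e=\lambda\dv v$ for a flow with $|v_{jk}|\le1-\phi(|e_j-e_k|)$, then there is a response for which $\hb=0$ and $\hb_\phi=e$.
\item[(iii)] Let $\X=\I$ and take the Hunter--Li perturbation. Let $x$ be an equilibrium of a subgraph of $G$, with $|x_j-x_k|\ge1/K$ on the edges of that subgraph, and extend $x$ by zero. If $c=\sqrt{\lambda\eps}-K\eps>0$, then there is a response for which $\hb=0$ and $\hb_\phi=cx$.
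\end{itemize}
\end{proposition}
\begin{proof} See Appendix A.1. \end{proof}

Part (i) and \eqref{eqn:parts} with $g=e$ give \eqref{eqn:l2}.

\subsection{General graphs and lattices}

Taking $g$ to be an exponential function of $e$ gives a tail bound. Vertex weights allow us to localize it.

\begin{lemma}\label{lem:tail}
Let $\X=\I$ and $\kappa<\infty$. Let $w_j>0$ satisfy $|\log w_j-\log w_k|\le\theta$ on every edge, and write $w(S)=\sum_{j\in S}w_j$. Then every bias and every non-empty vertex set $S$ satisfy
\[
\min_{j\in S}|e_j|\le\sqrt{\lambda_1\kappa}+\lambda\Delta\theta+\sqrt{\lambda\kappa\Delta\log\frac{2w(G)}{w(S)}}.
\]
\end{lemma}
\begin{proof} See Appendix A.2. \end{proof}

For equilibria on trees, the same differential inequality holds in the opposite direction, up to a term at the root. For $n\ge2$, let $\gamma_n$ be the positive solution of
\[
\sqrt{2\pi}\,\gamma\exp(\gamma^2/2)=n-1.
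\]
Taking logarithms shows that $\gamma_n=\sqrt{2\log n}-o(1)$.

\begin{lemma}\label{lem:tree}
Every tree with $n\ge2$ vertices and a prescribed root $o$ has an equilibrium $x$ with $x_o\ge\gamma_n$ and $|x_j-x_k|\ge2/n$ on every edge.
\end{lemma}
\begin{proof} See Appendix A.3. \end{proof}

Let $[q]^d$ denote the nearest-neighbor lattice on $\{1,\ldots,q\}^d$, and put $R=\sqrt{\lambda/\eps}$. Note that $R\eps=\lambda/R=\sqrt{\lambda\eps}$.

\begin{theorem}\label{thm:graph}
Let $\X=\I$ and $\lambda_1\ge0$, and take the Hunter--Li perturbation.
\begin{itemize}
\item[(i)] For every graph, $W(G)\le\sqrt{\lambda_1\eps}+\sqrt{\lambda\eps\Delta\log2p}$.
\item[(ii)] If $G$ is connected, then for every vertex $o$ and every integer $2\le n\le p$ there is a response with $\hb=0$ and $e_o\ge(\sqrt{\lambda\eps}-n\eps/2)\gamma_n$.
\item[(iii)] Let $d\ge1$, $q\ge2$, $\eps\le\lambda$ and $N=\min\{q,R\}$. With $C_d$ depending only on $d$,
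\[
\Big|W([q]^d)-d\sqrt{2\lambda\eps\log N}\Big|\le C_d\sqrt{\lambda\eps}+\sqrt{\lambda_1\eps}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:tail} with $w_j=1$, $\theta=0$ and $|S|=1$. For (ii), apply Lemma~\ref{lem:tree} to an $n$-vertex subtree of $G$ containing $o$, and use Proposition~\ref{prop:flow}(iii) with $K=n/2$. If the claimed bound is not positive, take $\y=0$.

For the upper bound in (iii), note that $\Delta\le2d$. If $q\le R$, use (i). Otherwise fix a vertex $o$ and apply Lemma~\ref{lem:tail} with $S=\{o\}$ and
\begin{equation}\label{eqn:weights}
w_j=\exp(-\|j-o\|_1/R),\qquad\theta=1/R,\qquad w(G)\le(1+2R)^d\le(3R)^d.
\end{equation}
This gives $|e_o|\le\sqrt{\lambda_1\eps}+2d\sqrt{\lambda\eps}+\sqrt{2d\lambda\eps\log(2(3R)^d)}$, which suffices.

For the lower bound, let $x$ be given by Lemma~\ref{lem:tree} for a chain with $n\le q$ vertices. By \eqref{eqn:equil}, the vector $(j_1,\ldots,j_d)\mapsto x_{j_1}+\cdots+x_{j_d}$ is an equilibrium of $[n]^d$ with the same edge differences. Hence
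\begin{equation}\label{eqn:product}
W([q]^d)\ge d\,(\sqrt{\lambda\eps}-n\eps/2)\,\gamma_n\qquad(2\le n\le q).
\end{equation}
If $N\ge3$, take $n=\lfloor N/\log N\rfloor$. Then $n\eps\le\sqrt{\lambda\eps}/\log N$ and $\gamma_n=\sqrt{2\log N}+O(1)$, and the claim follows. If $N<3$, it follows from $W\ge0$.
\end{proof}

Let $\lambda_1=0$ and let $q\to\infty$ with $q=o(R)$. Part (iii) shows that (i) is then asymptotically an equality on $[q]^d$, so its constant is sharp for every even $\Delta$. On the chain, (i) and (ii) agree to leading order, so the constant in (ii) is also sharp.

\subsection{The clustered lasso}

On the complete graph we can compare the whole bias vector with a single extremal one. Let $z_1>\cdots>z_p$ be the zeros of the Hermite polynomial $H_p$, for the weight $\exp(-t^2)$. We use the following classical facts \citep[Chapter VI]{Szego1975}. The zeros are symmetric about $0$ and satisfy $z_i=\sum_{j\ne i}1/(z_i-z_j)$. Consecutive zeros are at least $\pi/\sqrt{2p+1}$ apart. The largest satisfies $z_1<\sqrt{2p+1}$ and $z_1/\sqrt{2p}\to1$.

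\begin{theorem}\label{thm:hermite}
Let $\X=\I$ and $\lambda_1=0$, let $G$ be complete, and take the Hunter--Li perturbation. For every response, the ordered bias $e_{(1)}\ge\cdots\ge e_{(p)}$ satisfies
\[
\sum_{i\le k}e_{(i)}\le\sqrt{\lambda\eps}\sum_{i\le k}z_i\qquad(1\le k\le p),
\]
with equality for $k=p$. Conversely, $cz$ is a bias if $c=\sqrt{\lambda\eps}-\eps\sqrt{2p+1}/\pi>0$. In particular,
\[
z_1\sqrt{\lambda\eps}-p\eps\le W(G)\le z_1\sqrt{\lambda\eps}.
\]
\end{theorem}

\begin{proof}
Put $x_i=e_{(i)}/\sqrt{\lambda\eps}$. By Proposition~\ref{prop:flow}(i), $\sum_ix_i=0$. Summing the divergence over the $k$ largest coordinates, and summing the identity for the zeros, we get
\begin{equation}\label{eqn:cut}
\sum_{i\le k}x_i\le\sum_{i\le k<j}\frac1{x_i-x_j}\quad\text{if }x_k>x_{k+1},\qquad\qquad
\sum_{i\le k}z_i=\sum_{i\le k<j}\frac1{z_i-z_j}.
\end{equation}
Let $\delta=x-z$. Suppose that the largest partial sum of $\delta$ is positive and is attained at $k$. Then $1\le k<p$, and maximality gives
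\begin{equation}\label{eqn:signs}
\sum_{i=a}^k\delta_i\ge0\quad(1\le a\le k),\qquad\qquad\sum_{j=k+1}^b\delta_j\le0\quad(k<b\le p).
\end{equation}
In particular $x_k\ge z_k>z_{k+1}\ge x_{k+1}$, so \eqref{eqn:cut} applies. By convexity of $1/t$,
\[
\frac1{z_i-z_j}\ge\frac1{x_i-x_j}+\frac{\delta_i-\delta_j}{(x_i-x_j)^2}\qquad(i\le k<j).
\]
The positive numbers $(x_i-x_j)^{-2}$ are non-decreasing in $i\le k$ and non-increasing in $j>k$. By \eqref{eqn:signs} and Abel summation, $\sum_{i\le k}\delta_i(x_i-x_j)^{-2}\ge0$ for each $j>k$, and $\sum_{j>k}\delta_j(x_i-x_j)^{-2}\le0$ for each $i\le k$. Summing the last display and using \eqref{eqn:cut} gives $\sum_{i\le k}z_i\ge\sum_{i\le k}x_i$, a contradiction.

The cases $k=1$ and $k=p-1$ give the upper bound on $W(G)$. The converse is Proposition~\ref{prop:flow}(iii). The lower bound follows because $z_1\sqrt{2p+1}/\pi\le(2p+1)/\pi\le p$.
\end{proof}

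\subsection{General design matrices}

The logarithmic dependence on $p$ does not extend to all well-conditioned designs. For them, one coefficient can carry a fixed share of the bound \eqref{eqn:l2}.

\begin{proposition}\label{prop:design}
Let $G$ be a chain with $p\ge3$ odd, let $\eps\le\lambda$, $\lambda_1=0$ and $0<\eta<1$, and take the Hunter--Li perturbation. There are a design with $\|(\X^T\X)^{-1}-\I\|_2=\eta$ and a response for which $\|e\|_\infty\ge\frac\eta2\sqrt{\lambda\eps(p-1)}$.
\end{proposition}
\begin{proof} See Appendix A.4. \end{proof}

\section{Limits of other perturbations and weights}

In this section $\X=\I$ and $\lambda_1=0$, as in image denoising.

\subsection{The best perturbation on lattices}

An equilibrium has edge differences of many sizes. It is a bias because the Hunter--Li perturbation has $t(1-\phi(t))\approx\eps$ for all $t\gg\eps$. For an arbitrary perturbation we use only the inequality $1-\phi(\eps/2)\ge1/2$. We therefore need a configuration in which every edge that carries flow has difference $\eps/2$. The next lemma provides one. It is a linear function on a diagonal tube whose cross-section varies like a Gaussian density.

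\begin{lemma}\label{lem:tube}
Fix $d\ge2$ and let $R\to\infty$. There are a vector $e$ and a flow $v$ on $\mathbb Z^d$, both finitely supported, such that $e=\lambda\dv v$, $|v_{jk}|\le1/2$, $v_{jk}=0$ unless $|e_j-e_k|=\eps/2$, and
\[
\|e\|_\infty\ge(1-o(1))\sqrt{\tfrac12d(d-1)\lambda\eps\log R}.
\]
\end{lemma}
\begin{proof} See Appendix A.5. \end{proof}

\begin{theorem}\label{thm:best}
Let $\X=\I$ and $\lambda_1=0$. Fix $d\ge1$ and let $\eps/\lambda\to0$. Then
\[
\sup_qW([q]^d)=(1+o(1))\,d\sqrt{\lambda\eps\log(\lambda/\eps)}.
\]
For $d\ge2$, the optimum over all perturbations at level $\eps$ is
\[
\inf_\phi\sup_qW_\phi([q]^d)=(1+o(1))\,\frac{\sqrt{d(d-1)}}2\sqrt{\lambda\eps\log(\lambda/\eps)}.
\]
For $d=1$, this optimum is of exact order $\sqrt{\lambda\eps}$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:graph}(iii). For $d\ge2$, Lemma~\ref{lem:tube} and Proposition~\ref{prop:flow}(ii) give the lower bound for every $\phi$, on any lattice that contains the supports of $e$ and $v$. For $d=1$, take $e_r=-\eps r/2$ on the chain $-L\le r\le L$ with $L=\lfloor R\rfloor$. The partial sums of $e/\lambda$ define a flow of size at most $L(L+1)/(4R^2)\le1/2$. Hence $W_\phi\ge\eps\lfloor R\rfloor/2$ on this chain.

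For the upper bounds, take the Huber perturbation. Consider a vertex $o$ with $|e_o|\ge R\eps$. Replacing $\y$ by $-\y$ if necessary, assume $e_o>0$. Let $v$ be the flow of Proposition~\ref{prop:flow}(i), and let $U$ be the set of vertices reachable from $o$ by steps $j\to k$ with $v_{jk}>0$. No positive flow leaves $U$, so $\sum_{j\in U}e_j\le0$. Some simple path of such steps therefore leads from $o$ to a vertex with negative bias. On each step $\phi(e_j-e_k)<1$, that is, $e_j-e_k<\eps$. The path thus has more than $R$ steps.

Let $S$ consist of its first $\lfloor R\rfloor+1$ vertices. On $S$ we have $e_j\ge e_o-R\eps$, and the weights \eqref{eqn:weights} give $w(S)\ge R/3$. Lemma~\ref{lem:tail} with $\kappa=\eps/4$ yields
\[
e_o\le(2d+1)\sqrt{\lambda\eps}+\sqrt{\tfrac12d\lambda\eps\log(6\cdot3^dR^{d-1})},
\]
which matches the lower bounds.
\end{proof}

For $d\ge2$, the ratio of the two displays in Theorem~\ref{thm:best} tends to $2\sqrt{d/(d-1)}$. This is the whole gain available, and it is obtained by using $\max\{|t|,\eps\}$ in place of $|t|+\eps$ in the weights. The supremum over $q$ matters here. On a fixed graph, the path in the proof shows that the Huber bias is at most $p\eps$, whereas $W(G)$ is of order $\sqrt\eps$ as $\eps\to0$.

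\subsection{Arbitrary weights}

One could also change the initial value, decrease the perturbation gradually to $\eps$, stop early, or let each weight depend on all of the data. The output would still solve \eqref{eqn:lin} with weights at most $1/\eps$. The next theorem covers every such rule.

\begin{theorem}\label{thm:oracle}
Let $\X=\I$, $\lambda_1=0$ and $16\le\lambda/\eps\le p\le2^{\lambda/\eps}$. There are a tree with $p$ vertices and $\Delta\le3$, and a response $\y$, such that every Laplacian ${\bf B}$ of the tree with edge weights in $[0,1/\eps]$ satisfies
\[
\big\|(\I+\lambda{\bf B})^{-1}\y-\hb\big\|_\infty\ge\tfrac1{17}\sqrt{\lambda\eps\log p}.
\]
\end{theorem}

\begin{proof}
Put $h=\lfloor\frac12\log_2p\rfloor-1$ and $\ell=\lfloor R/\sqrt h\rfloor$. The assumptions give $1\le h\le R^2$ and $h\ge\frac16\log_2p$. Hence $\ell\ge1$ and $R/(2\sqrt h)\le\ell\le R/\sqrt h$. Take the complete binary tree of depth $h$ and replace each edge by a segment of $\ell$ edges. The result has at most $\ell2^{h+1}\le R\sqrt p\le p$ vertices. Let $s$ be the flow that sends one unit along each of its edges, away from the root. Attach a path to one leaf so that there are exactly $p$ vertices, and set $s=0$ on that path. Let $\y=\lambda\dv s$. Since $|s_{jk}|\le1$, we have $\hb=0$.

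Let $\omega_{jk}\in[0,1/\eps]$ be the weights, and put $\beta=(\I+\lambda{\bf B})^{-1}\y$ and $\alpha=\|\beta\|_\infty/\lambda$. The flow $v_{jk}=s_{jk}-\omega_{jk}(\beta_j-\beta_k)$ satisfies $\lambda\dv v=\beta$. So at each vertex, the total $v$-flow to the children exceeds the $v$-flow from the parent (zero at the root) by at most $\alpha$.

Walk from the root through $h$ segments, choosing at each branching the edge with the smaller $v$-flow. We claim that the $v$-flow on the $i$th edge of each segment, $0\le i<\ell$, is at most $(\ell+i)\alpha$. It is at most $\alpha/2$ on the first edge of the walk, and it grows by at most $\alpha$ per step within a segment. After a branching it is at most $\{(2\ell-1)\alpha+\alpha\}/2=\ell\alpha$. The claim follows by induction.

Suppose $\ell\alpha\le1/3$. On the $i$th edge of a segment, $\omega_{jk}(\beta_j-\beta_k)\ge1-(\ell+i)\alpha>0$, and hence $\beta_j-\beta_k\ge\eps\{1-(\ell+i)\alpha\}$. The average of this bound over a segment is at least $\eps/2$. Summing along the walk gives $2\|\beta\|_\infty\ge h\ell\eps/2$. If instead $\ell\alpha>1/3$, then $\|\beta\|_\infty>\lambda/(3\ell)$. In both cases,
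\[
\|\beta\|_\infty\ge\min\Big\{\frac\lambda{3\ell},\frac{h\ell\eps}4\Big\}\ge\frac{\sqrt{h\lambda\eps}}8\ge\frac{\sqrt{\lambda\eps\log p}}{17}.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:graph}(i), the bias of the MM algorithm is at most $\sqrt{3\lambda\eps\log2p}$ on every graph with $\Delta\le3$. Over these graphs, and in the stated range of $p$, its limit is therefore minimax optimal up to a constant factor among all reweighting rules with the same cap.

\section{Numerical illustration}

The denoising experiment of \citet{Yu2013} uses a $256\times256$ lattice with $\lambda_1=0$ and $\eps=10^{-8}$, and one of its settings has $\lambda=1$. There \eqref{eqn:l2} bounds the bias of a pixel by about $3.6\times10^{-2}$. Since $\gamma_{256}>2.69$, inequality \eqref{eqn:product} and Theorem~\ref{thm:graph}(i) give
\[
5.3\times10^{-4}\le W([256]^2)\le6.9\times10^{-4}.
\]
So this choice of $\eps$ makes the limit of the algorithm accurate to within $10^{-3}$ at every pixel of every image of that size. For some images, however, the error exceeds $50{,}000\,\eps$. These figures are evaluations of the bounds and involve no simulation.

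\section{Conclusion}

We have given a quantitative form of the convergence theorem of \citet{Yu2013} with respect to the perturbation. For the FLSA, the worst-case bias is described by a Gaussian maximum on lattices and by the Hermite zeros on the complete graph. With no lasso term and the same cap on the weights, another perturbation gains asymptotically at most a factor $2\sqrt2$ on images of unrestricted size. On the trees of Theorem~\ref{thm:oracle}, no reweighting rule gains more than a constant factor. All of these are worst-case statements. We have not determined the bias under random noise, or whether the logarithm in Theorem~\ref{thm:oracle} is also needed for arbitrary weights on lattices.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:flow}}

Write $\phi(\beta)$ for the vector with entries $\phi(\beta_j)$, and $\phi(\nabla\beta)$ for the flow with entries $\phi(\beta_j-\beta_k)$. The two minimizers are characterized by
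\[
\X^T(\y-\X\hb)=\lambda_1\sigma+\lambda\dv s,\qquad
\X^T(\y-\X\hb_\phi)=\lambda_1\phi(\hb_\phi)+\lambda\dv\phi(\nabla\hb_\phi),
\]
where $\sigma_j$ and $s_{jk}=-s_{kj}$ are subgradients of $|\cdot|$ at $\hb_j$ and $\hb_j-\hb_k$. Subtracting gives the identity in (i), with $u=\sigma-\phi(\hb_\phi)$ and $v=s-\phi(\nabla\hb_\phi)$.

Each entry of $u$ or $v$ has the form $a-\phi(b+t)$, where $a$ is a subgradient of $|\cdot|$ at $b$, and $t$ is $e_j$ or $e_j-e_k$. Its absolute value is at most $2$. Moreover
\[
a-\phi(b+t)\le1-\phi(t).
\]
For $b\ge0$ this holds because $\phi$ is non-decreasing. For $b<0$ we have $a=-1$, so the left side is not positive. Applying this also to $(-a,-b,-t)$ gives $t\{a-\phi(b+t)\}\le|t|(1-\phi(|t|))\le\kappa$. This proves (i).

For (ii), use the full rank of $\X$ to choose $\y$ with
\[
\X^T\y=\X^T\X e+\lambda_1\phi(e)+\lambda\dv\phi(\nabla e).
\]
Then $\hb_\phi=e$. Also $\X^T\y=\lambda_1\phi(e)+\lambda\dv\{v+\phi(\nabla e)\}$, and all entries of $\phi(e)$ and $v+\phi(\nabla e)$ lie in $[-1,1]$. Hence $\hb=0$.

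For (iii), let $e=cx$. Put $v_{jk}=c/\{\lambda(x_j-x_k)\}$ on the edges of the subgraph and $v_{jk}=0$ on all other edges. Then $e=\lambda\dv v$. On an edge of the subgraph with $t=|x_j-x_k|$, the condition in (ii) reads $c/(\lambda t)\le\eps/(ct+\eps)$, or $c(c+\eps/t)\le\lambda\eps$. It holds because $c+\eps/t\le c+K\eps=\sqrt{\lambda\eps}$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

Let $a=\sqrt{\lambda_1\kappa}$ and $\tilde e_j={\rm sign}(e_j)\max\{|e_j|-a,0\}$, and take $u,v$ from Proposition~\ref{prop:flow}(i). If $\tilde e_j>0$, then $\lambda_1u_j\le\lambda_1\kappa/e_j\le a$, so $\tilde e_j\le\lambda(\dv v)_j$. If $\tilde e_j<0$, the reverse inequality holds in the same way. Since $\tilde e_j-\tilde e_k$ is $e_j-e_k$ times a number in $[0,1]$, we also have $v_{jk}(\tilde e_j-\tilde e_k)\le\kappa$.

For $t\ge0$, let $M(t)=\sum_jw_j\cosh(t\tilde e_j)$ and $g_j=w_j\sinh(t\tilde e_j)$. By the preceding inequalities and \eqref{eqn:parts},
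\[
M'(t)=\sum_jg_j\tilde e_j\le\lambda\sum_{(j,k)\in E}v_{jk}(g_j-g_k).
\]
For $\sigma=\pm1$, put $P_j=w_j\exp(\sigma t\tilde e_j)$. Then $P_j-P_k=\Lambda(\log P_j-\log P_k)$, where the logarithmic mean $\Lambda$ of $P_j$ and $P_k$ satisfies $0<\Lambda\le(P_j+P_k)/2$. Therefore
\[
\sigma v_{jk}(P_j-P_k)=\Lambda v_{jk}\{t(\tilde e_j-\tilde e_k)+\sigma(\log w_j-\log w_k)\}\le(\kappa t+2\theta)\frac{P_j+P_k}2.
\]
Averaging over $\sigma$ and summing over the edges gives $M'(t)\le\frac12\lambda\Delta(\kappa t+2\theta)M(t)$. As $M(0)=w(G)$, we obtain, with $b=\min_{j\in S}|\tilde e_j|$,
\[
\tfrac12w(S)\exp(tb)\le M(t)\le w(G)\exp\{\lambda\Delta(\kappa t^2/4+\theta t)\}.
\]
Thus $b\le\lambda\Delta\theta+\lambda\Delta\kappa t/4+t^{-1}\log\{2w(G)/w(S)\}$ for all $t>0$. Minimize over $t$ and use $|e_j|\le|\tilde e_j|+a$. \qed

\subsection{Proof of Lemma \ref{lem:tree}}

Let $j'$ denote the parent of a vertex $j\ne o$. On the open cone where $x_{j'}>x_j$ for all $j\ne o$, consider
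\[
\frac12\sum_jx_j^2-\sum_{j\ne o}\log(x_{j'}-x_j).
\]
This function tends to $+\infty$ at the boundary and at infinity, so it has a minimizer $x$. Stationarity is \eqref{eqn:equil}, that is, $x=\dv v$ with $v_{jk}=1/(x_j-x_k)$. By \eqref{eqn:parts}, $\sum_jx_j=0$ and $\sum_jx_j^2=n-1$. The largest entry is $x_o$, so $x_o>0$. In a tree, the flow across an edge equals the sum of $x$ on one side of it. Hence
\[
\frac1{|x_j-x_k|}\le\frac12\sum_i|x_i|\le\frac12\sqrt{n(n-1)}\le\frac n2.
\]

Let $M(t)=\sum_j\exp(tx_j)$ for $t\ge0$. By \eqref{eqn:parts} and convexity of the exponential,
\[
M'(t)=\sum_{j\ne o}\frac{\exp(tx_{j'})-\exp(tx_j)}{x_{j'}-x_j}\ge t\sum_{j\ne o}\exp(tx_j)=t\{M(t)-\exp(tx_o)\}.
\]
So the derivative of $M(t)\exp(-t^2/2)$ is at least $-t\exp(tx_o-t^2/2)$. The function $M(t)\exp(-t^2/2)$ equals $n$ at $t=0$ and tends to $0$ at infinity. Integrating,
\[
n\le\int_0^\infty t\exp(tx_o-t^2/2)\,dt=1+x_o\int_0^\infty\exp(tx_o-t^2/2)\,dt\le1+\sqrt{2\pi}\,x_o\exp(x_o^2/2).
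\]
Therefore $x_o\ge\gamma_n$. \qed

\subsection{Proof of Proposition \ref{prop:design}}

Let $a=\frac12\sqrt{\lambda\eps}$. Send flow $a/\lambda$ from vertex $2i-1$ to vertex $2i$ for $1\le i\le(p-1)/2$, and no flow elsewhere. Then $g=\lambda\dv v=a(1,-1,\ldots,1,-1,0)^T$. Let $\bar g=g/\|g\|_2$, and let $b$ be the last coordinate vector, which is orthogonal to $\bar g$. Choose $\X$ with
\[
(\X^T\X)^{-1}=\I+\eta(\bar gb^T+b\bar g^T).
\]
This is possible because the right side has eigenvalues $1$ and $1\pm\eta$. The solution of $\X^T\X e=g$ is $e=g+\eta a\sqrt{p-1}\,b$. On the edges that carry flow, $|e_j-e_k|=2a$. There the condition of Proposition~\ref{prop:flow}(ii) reads $2a^2+a\eps\le\lambda\eps$, which holds as $\eps\le\lambda$. So $e$ is a bias, and $e_p=\eta a\sqrt{p-1}$. \qed

\subsection{Proof of Lemma \ref{lem:tube}}

Put $D=d-1$ and fix $0<\eta<1/2$. All $O$ and $o$ terms refer to $R\to\infty$. They may depend on $d$ and $\eta$, and they are uniform over the vertices and layers considered. We first build a flow along the tube that has the correct total divergence in each layer. We then correct it within the layers.

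\paragraph{Coordinates.}
Let $u_1,\ldots,u_D$ be the unit vectors of $\mathbb Z^D$ and let $u_0=0$, with indices read modulo $d$. For $0\le k\le D$, define $\Gamma_k:\mathbb Z\to\mathbb Z^D$ by $\Gamma_k(0)=0$ and $\Gamma_k(r+1)-\Gamma_k(r)=u_{r+k}$. Every coordinate of $\Gamma_k(r)$ is $\lfloor r/d\rfloor$ or $\lceil r/d\rceil$. Hence $\zeta_k=\Gamma_k-\Gamma_0$ satisfies $\|\zeta_k(r)\|_\infty\le1$.

Label $j\in\mathbb Z^d$ by $(r,z)\in\mathbb Z\times\mathbb Z^D$, where $r=j_1+\cdots+j_d$ and $z=(j_1,\ldots,j_D)-\Gamma_0(r)$. This is a bijection, and the edges of the lattice become
\begin{equation}\label{eqn:edges}
(r,z)\sim(r+1,\,z+u_i-u_r),\qquad0\le i\le D.
\end{equation}

\paragraph{The tube.}
Set
\[
\tau^2=(1-\eta)dR^2,\qquad L=\big\lfloor\tau\sqrt{2D(1-2\eta)\log R}\big\rfloor,\qquad
n_r=\lceil R^{1-\eta}\rceil\exp\Big(-\frac{r^2}{2D\tau^2}\Big),
\]
and $\xi=\sqrt{\log R}/R$. For $|r|\le L$ we have
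\begin{equation}\label{eqn:slow}
n_r\ge R^\eta,\qquad n_r\xi=o(1),\qquad n_{r\pm1}/n_r=1+O(\xi),\qquad r/R^2=O(\xi).
\end{equation}
In particular, $n_{r\pm1}-n_r=o(1)$. Let $Q_r=\{z\in\mathbb Z^D:\|z\|_\infty\le\lceil n_r\rceil+2\}$, so that $|Q_r|=(1+o(1))(2n_r)^D$. These boxes shrink as $|r|$ grows, and $Q_{-r}=Q_r$. For large $R$ we also have $Q_1=Q_0$, because $n_0$ is an integer.

The tube is $T=\{(r,z):|r|\le L,\ z\in Q_r\}$. Define $e(r,z)=-\eps r/2$ on $T$ and $e=0$ elsewhere. Every edge with both ends in $T$ has difference $\eps/2$, and
\[
\|e\|_\infty=\frac{\eps L}2=(1+o(1))\sqrt{(1-\eta)(1-2\eta)}\sqrt{\tfrac12dD\lambda\eps\log R}.
\]
As $\eta$ is arbitrary, it suffices to find, for large $R$, a flow inside $T$ of size at most $1/2$ with divergence $e/\lambda=-r/(2R^2)$.

\paragraph{The flow along the tube.}
The total flow from layer $r$ to layer $r+1$ must be
\[
F_r=-\frac1{2R^2}\sum_{s=-L}^rs|Q_s|=\frac1{2R^2}\sum_{s=r+1}^Ls|Q_s|.
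\]
We have $F_r=F_{-r-1}\ge0$ and $F_L=F_{-L-1}=0$. Since $L/\tau^2=o(1)$, for $0\le r\le L$,
\[
\sum_{s=r+1}^Ls\exp\Big(-\frac{s^2}{2\tau^2}\Big)\le(1+o(1))\int_r^\infty t\exp\Big(-\frac{t^2}{2\tau^2}\Big)dt=(1+o(1))\tau^2\exp\Big(-\frac{r^2}{2\tau^2}\Big).
\]
Using the symmetry of $F_r$ and \eqref{eqn:slow} for negative $r$, we obtain
\begin{equation}\label{eqn:flux}
F_r\le(1+o(1))(1-\eta)\frac d2(2n_r)^D\qquad(|r|\le L).
\end{equation}

Fix a Lipschitz function $\psi:\mathbb R^D\to[0,1]$, supported in $[-1,1]^D$, with $\int\psi\ge(1-\eta/2)2^D$. Define probability vectors on $\mathbb Z^D$ by $\pi_r(z)=\psi(z/n_r)/Z_r$. By Riemann sums, the normalizing constants satisfy $Z_r=(1+o(1))n_r^D\int\psi$. The difference $\psi(z/n_r)-\psi(z/n_{r-1})$ is $O(\xi)$, and it vanishes outside a set of $O(n_r^D)$ points. Consequently
\begin{equation}\label{eqn:profile}
\|\pi_r\|_\infty\le\frac{1+o(1)}{(1-\eta/2)(2n_r)^D},\qquad\|\pi_r-\pi_{r-1}\|_\infty=O(\xi n_r^{-D}).
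\end{equation}

For $-L\le r<L$, $0\le k\le D$ and $z\in\mathbb Z^D$, send the amount $F_r\pi_r(z)/d$ from $(r,z+\zeta_k(r))$ to $(r+1,z+\zeta_k(r+1))$. Call the resulting flow $v^0$. The pair just named is the edge \eqref{eqn:edges} with $i\equiv r+k$, so no edge is used twice. If $\pi_r(z)>0$, then $\|z\|_\infty\le n_r\le n_{r+1}+1$, so both ends lie in $T$. By \eqref{eqn:flux} and \eqref{eqn:profile},
\begin{equation}\label{eqn:load}
\|v^0\|_\infty\le\frac12\cdot\frac{1-\eta}{1-\eta/2}+o(1).
\end{equation}
Its divergence is
\[
(\dv v^0)(r,z)=\frac1d\sum_{k=0}^D\big(F_r\pi_r-F_{r-1}\pi_{r-1}\big)(z-\zeta_k(r)).
\]
The sum of this over $Q_r$ is $F_r-F_{r-1}=-r|Q_r|/(2R^2)$, as required. Moreover,
\[
F_r\pi_r-F_{r-1}\pi_{r-1}=(F_r-F_{r-1})\pi_r+F_{r-1}(\pi_r-\pi_{r-1})=O(\xi)
\]
by \eqref{eqn:slow}--\eqref{eqn:profile}. So the residual $b=e/\lambda-\dv v^0$ is $O(\xi)$ and sums to zero on each layer of $T$.

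\paragraph{The correction.}
Fix $r$, and for the moment regard $Q_r$ as a $D$-dimensional lattice with auxiliary edges $(z,z+u_i)$, $1\le i\le D$. Let $b^{(0)}=b(r,\cdot)$, and obtain $b^{(i)}$ by averaging $b^{(i-1)}$ along each line of $Q_r$ in direction $u_i$. Then $b^{(D)}=0$. On each such line, $b^{(i-1)}-b^{(i)}$ sums to zero, so it is the divergence of the flow given by its partial sums. Thus $b(r,\cdot)$ is the divergence of a flow of size $O(n_r\xi)=o(1)$ on the auxiliary edges.

We route each auxiliary edge $(z,z+u_i)$ of layer $r$ through true edges. If $r>0$, let $s$ be the largest multiple of $d$ with $s<r$. If $r\le0$, let $s$ be the smallest multiple of $d$ with $s\ge r$. Go from $(r,z)$ to $(s,z)$ with $z$ fixed, step to $(s+1,z+u_i)$, and go to $(r,z+u_i)$ with $z+u_i$ fixed. All these steps are edges by \eqref{eqn:edges}, the middle one because $u_s=0$. Every layer $t$ visited has $|t|\le\max\{|r|,1\}$, so $Q_t\supseteq Q_r$ and the path stays in $T$.

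Each path has at most $2d$ edges, so each true edge lies on $O(1)$ of them. Summing over the layers gives a flow $v^1$ inside $T$ with $\dv v^1=b$ and $\|v^1\|_\infty=o(1)$. The flow $v=v^0+v^1$ has divergence $e/\lambda$, and by \eqref{eqn:load} its size is at most $1/2$ for large $R$. \qed

\end{document}
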